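\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Np}{N_{\mathrm{pop}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\sX}{\sqrt{|\X|}}
\newcommand{\sU}{\sqrt{|\U|}}

\begin{document}

\title{On a Short Coupling Proof that Mean Field Control (MFC) Approximates Heterogeneous Multi-Agent Reinforcement Learning (MARL)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field control (MFC) replaces a large cooperative multi-agent reinforcement learning (MARL) problem by a deterministic problem about distributions. For $\Np$ agents divided into $K$ classes of sizes $N_k$, Mondal, Agarwal, Aggarwal and Ukkusuri proved that the resulting error is $\mathcal{O}\big([\sX+\sU]\Np^{-1}\sum_k\sqrt{N_k}\big)$, where $\X,\U$ are the state and action spaces of an agent. We give a short, self-contained proof of their theorem, with the same hypotheses and smaller constants. It couples each agent to a twin that sees the mean field in place of the population, and it needs one lemma. Their two companion theorems, for interaction through class-wise and through aggregate distributions, follow from the same proof by changing a norm. In the aggregate case the error improves to $\mathcal{O}\big([\sX+\sU]/\sqrt{\Np}\big)$ for any number of classes.
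\end{abstract}

\noindent\textbf{Keywords:} multi-agent learning, heterogeneous agents, mean-field control, maximal coupling, propagation of chaos

\section{Introduction}

Vehicle fleets, power grids and communication networks consist of many agents whose decisions affect one another. Cooperative multi-agent reinforcement learning (MARL) looks for a policy that maximizes their average long-term reward. Since the number of joint states is exponential in the number of agents, one often solves a mean field control (MFC) problem instead, in which the population is represented by its distribution. This is justified when the two problems give nearly the same value to every policy.

\citet{mondal2022a} proved such a guarantee for agents that fall into $K$ classes, each with its own rewards and dynamics. Their proof applies the mean-field update to the random empirical distribution of the agents. It therefore needs Lipschitz estimates for three nonlinear maps, which describe the actions, the rewards and the next states, and a fluctuation estimate for each map. Together with a concentration inequality, this makes seven lemmas. The six estimates are then derived again for each of two other forms of interaction.

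Our aim is a simpler proof. We run, next to the agents, a population of \emph{twins} that react to the deterministic mean field. The twins are independent, and their expected average return is exactly the MFC value. What remains is to bound the probability that an agent differs from its twin.

\subsection{Key Contributions}

Theorem \ref{thm1} below implies the main theorem of \citet[Theorem 1]{mondal2022a}, including its explicit constants and its range of discount factors. The proof is Appendix \ref{appA} and relies on no outside result. It is simpler in three ways.

First, the mean-field update is never applied to a random distribution, so the three continuity lemmas are not needed. Second, fluctuations are estimated only for the twins, which are independent without any conditioning, and the rewards need no fluctuation estimate at all. One lemma on counts of independent variables thus replaces the other four. Third, the form of the interaction enters at a single line. Changing that line gives the two companion theorems (Theorems \ref{thm2} and \ref{thm3}), which previously had separate analyses. In Theorem \ref{thm3} it also removes the dependence on $K$.

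Comparison with independent copies is a classical method, as is maximal coupling. Our contribution is to arrange them so that nothing in the theorem is lost. Coupling actions and transitions one after the other gives the same growth rate as the original proof and keeps $\sX+\sU$ additive. Tracking the \emph{largest} disagreement probability among the agents makes the argument indifferent to how the classes are weighted.

\section{Related Work}

{\bf Approximation of MARL by MFC:} \citet{gu2021} obtained the rate $\mathcal{O}(1/\sqrt{\Np})$ for homogeneous agents, and \citet{mondal2022a} treated $K$ classes. Later extensions cover non-uniform interaction \citep{mondal2022b}, constraints \citep{mondal2022c} and a shared global state \citep{mondal2023}. These extensions keep the division into continuity and fluctuation estimates described above. \citet{carmona2026} give a general account of mean-field reinforcement learning.

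{\bf Comparison of Bellman Operators:} \citet{motte2023} bound the gap between optimal values in the presence of common noise by comparing Bellman operators. \citet{mekkaoui2026} do so for non-exchangeable agents. The theorem considered here instead bounds the gap for each Lipschitz feedback policy.

{\bf Coupling with Independent Copies:} This is a standard route to propagation of chaos \citep{sznitman1991}. For maximal coupling, see \citet{lindvall1992}. \citet{barbour2015} couple a discrete-time system of heterogeneous two-state sites to independent sites and count the disagreements. Our argument follows the same pattern.

{\bf Mean Field Games:} The closest use of the method in a decision problem that we know of is by \citet{cont2025}. They compare the players of a multi-population game with independent processes started from the players' own initial states, as we do. Their horizon is finite and their policies see only the player's own state, so their results do not include the theorem proved here.

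\section{Model for $K$-Class Cooperative MARL}
\label{sec_model}

We use the model of \citet{mondal2022a}, with one index per agent. The $\Np$ agents are partitioned into classes $I_k$ of sizes $N_k\geq1$, where $k\in[K]\triangleq\{1,\dots,K\}$. At time $t\in\{0,1,\dots\}$, agent $i$ has a state $x_i^t$ in a finite set $\X$ and takes an action $u_i^t$ in a finite set $\U$. Write $\mathcal{P}(\Y)$ for the set of distributions on $\Y$, $\delta_y$ for the point mass at $y$, and $|\cdot|_1$ for the $L_1$-norm. The empirical joint distributions $\bmu_t^{\bN}\in\mathcal{P}(\X\times[K])$ and $\bnu_t^{\bN}\in\mathcal{P}(\U\times[K])$ are
\begin{equation*}
\bmu_t^{\bN}(\cdot,k)\triangleq\frac{1}{\Np}\sum_{i\in I_k}\delta_{x_i^t},\qquad
\bnu_t^{\bN}(\cdot,k)\triangleq\frac{1}{\Np}\sum_{i\in I_k}\delta_{u_i^t}.
\end{equation*}
Class $k$ has a reward function $r_k(x,u,\bmu,\bnu)\in\mathbb{R}$ and a transition law $P_k(x,u,\bmu,\bnu)\in\mathcal{P}(\X)$. A difference $\xi$ of two joint distributions is measured by its $L_1$-norm,
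\begin{equation}
\label{eq_norm}
\|\xi\|\triangleq\sum_{k\in[K]}|\xi(\cdot,k)|_1 .
\end{equation}
We give this norm its own symbol because it will be changed in Sections \ref{sec_class} and \ref{sec_agg}.

\begin{assumption}
\label{ass1}
There are positive constants $M_R,L_R,L_P$ such that, for all values of the arguments,
\begin{align*}
&(a)~~|r_k(x,u,\bmu,\bnu)|\leq M_R,\\
&(b)~~|r_k(x,u,\bmu,\bnu)-r_k(x,u,\bmu',\bnu')|\leq L_R\big[\|\bmu-\bmu'\|+\|\bnu-\bnu'\|\big],\\
&(c)~~|P_k(x,u,\bmu,\bnu)-P_k(x,u,\bmu',\bnu')|_1\leq L_P\big[\|\bmu-\bmu'\|+\|\bnu-\bnu'\|\big].
\end{align*}
\end{assumption}

\section{Policies, Values and the Mean Field Limit}

\subsection{Value of a Policy}
\label{sec_value}

A policy $\bpi$ consists of decision rules $\pi_k^t(x,\bmu)\in\mathcal{P}(\U)$, one for each class and time. The initial states $\mathbf{x}_0^{\bN}=(x_i^0)_i$ are fixed. At time $t$, first all actions and then all next states are drawn:
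\begin{equation}
\label{eq_agents}
u_i^t\sim\pi_k^t(x_i^t,\bmu_t^{\bN}),\qquad
x_i^{t+1}\sim P_k(x_i^t,u_i^t,\bmu_t^{\bN},\bnu_t^{\bN}),\qquad i\in I_k .
\end{equation}
In each of these two rounds, the agents draw independently given the past. For a discount factor $\gamma\in[0,1)$, the value of $\bpi$ is
\begin{equation}
\label{eq_vN}
v^{\bN}(\mathbf{x}_0^{\bN},\bpi)\triangleq\sum_{t=0}^{\infty}\frac{\gamma^t}{\Np}\sum_{k\in[K]}\sum_{i\in I_k}\E\, r_k(x_i^t,u_i^t,\bmu_t^{\bN},\bnu_t^{\bN}).
\end{equation}

\subsection{Mean Field Limit}

The mean field is the deterministic sequence that starts from $\bmu_0\triangleq\bmu_0^{\bN}$ and obeys
\begin{equation}
\label{eq_mf}
\begin{gathered}
\lambda_t(x,u,k)\triangleq\bmu_t(x,k)\,\pi_k^t(x,\bmu_t)(u),\qquad
\bnu_t(u,k)\triangleq\sum_{x}\lambda_t(x,u,k),\\
\bmu_{t+1}(\cdot,k)\triangleq\sum_{x,u}\lambda_t(x,u,k)\,P_k(x,u,\bmu_t,\bnu_t).
\end{gathered}
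\end{equation}
The mean-field value of $\bpi$ is
\begin{equation}
\label{eq_vMF}
v^{\mathrm{MF}}(\bmu_0,\bpi)\triangleq\sum_{t=0}^{\infty}\gamma^t\sum_{x,u,k}\lambda_t(x,u,k)\,r_k(x,u,\bmu_t,\bnu_t).
\end{equation}
From now on we abbreviate the two values to $v^{\bN}$ and $v^{\mathrm{MF}}$.

\section{Approximation when Agents Interact through Joint Distributions}

The decision rules must also be Lipschitz in the state distribution.

\begin{assumption}
\label{ass2}
There is a positive constant $L_Q$ such that, for all $t,k,x,\bmu,\bmu'$,
\[
|\pi_k^t(x,\bmu)-\pi_k^t(x,\bmu')|_1\leq L_Q\|\bmu-\bmu'\|.
\]
\end{assumption}

Assumptions \ref{ass1} and \ref{ass2} are Assumptions 1 and 3 of \citet{mondal2022a}. As in that paper, put
\[
S_R\triangleq M_R(1+L_Q)+L_R(2+L_Q),\qquad S_P\triangleq(1+L_Q)+L_P(2+L_Q).
\]
For $S>1$ with $\gamma S<1$, we also write
\begin{equation}
\label{eq_Gamma}
\Gamma(S)\triangleq\sum_{t=0}^{\infty}\gamma^t\,\frac{S^t-1}{S-1}
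=\frac{1}{S-1}\left[\frac{1}{1-\gamma S}-\frac{1}{1-\gamma}\right]
=\frac{\gamma}{(1-\gamma)(1-\gamma S)}.
\end{equation}

\begin{theorem}
\label{thm1}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\gamma S_P<1$. Then, for all initial states,
\begin{equation}
\label{eq_main}
\big|v^{\bN}-v^{\mathrm{MF}}\big|\leq\varepsilon\left[\frac{L_R}{1-\gamma}\sU+S_R\,\Gamma(S_P)\Big(\sX+L_P\sU\Big)\right]
\end{equation}
with $\varepsilon=\varepsilon_1\triangleq\Np^{-1}\sum_{k\in[K]}\sqrt{N_k}$.
\end{theorem}

Under the same hypotheses, Theorem 1 of \citet{mondal2022a} gives the bound
\begin{equation}
\label{eq_old}
\varepsilon_1\left[\frac{C_R}{1-\gamma}\sU+S_R\,\Gamma(S_P)\,C_P\Big(\sX+\sU\Big)\right],
\end{equation}
where $C_R\triangleq M_R+L_R$ and $C_P\triangleq 2+L_P$. Since $L_R\leq C_R$ and $\max\{1,L_P\}\leq C_P$, their bound follows from (\ref{eq_main}) term by term.

\subsection{Proof Outline}

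The full proof is in Appendix \ref{appA}. It has three steps.

\textit{Step 1:} Give each agent a twin that sees $(\bmu_t,\bnu_t)$ in place of $(\bmu_t^{\bN},\bnu_t^{\bN})$, and make the draws of the two agree as often as possible.

\textit{Step 2:} The twins are independent, so their empirical distributions are close to the mean field. Those of the agents are then close to it too, as long as few agents differ from their twins.

\textit{Step 3:} Conversely, while the empirical distributions are close to the mean field, an agent is unlikely to separate from its twin. Steps 2 and 3 together give a linear recursion with rate $S_P$.

\section{Approximation when Agents Interact through Class-wise Distributions}
\label{sec_class}

Let $\theta_k\triangleq N_k/\Np$. The state distribution within class $k$ is $\bar{\bmu}(\cdot,k)\triangleq\bmu(\cdot,k)/\theta_k$, and $\bar{\bnu}$ is defined in the same way. Every joint distribution that occurs in (\ref{eq_agents}) or (\ref{eq_mf}) gives mass $\theta_k$ to class $k$, so it suffices to define the model on such distributions.

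\begin{assumption}
\label{ass3}
The rewards, transition laws and decision rules are functions of the class-wise distributions. Assumptions \ref{ass1} and \ref{ass2} hold with constants $\bar M_R,\bar L_R,\bar L_P,\bar L_Q$ when $\|\bmu-\bmu'\|$ and $\|\bnu-\bnu'\|$ are replaced by $|\bar{\bmu}-\bar{\bmu}'|_1$ and $|\bar{\bnu}-\bar{\bnu}'|_1$.
\end{assumption}

This combines Assumptions 2 and 4 of \citet{mondal2022a}. Their mean-field equations for this case are (\ref{eq_mf}) divided by $\theta_k$, and their mean-field value weights class $k$ by $\theta_k$. The two values are therefore still (\ref{eq_vN}) and (\ref{eq_vMF}). Put
\[
\bar S_R\triangleq\bar M_R(1+\bar L_Q)+\bar L_R(2+K\bar L_Q),\qquad
\bar S_P\triangleq(1+K\bar L_Q)+K\bar L_P(2+K\bar L_Q).
\]

\begin{theorem}
\label{thm2}
Let Assumption \ref{ass3} hold, and let $\gamma\bar S_P<1$. Then, for all initial states,
\begin{equation}
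\label{eq_class}
\big|v^{\bN}-v^{\mathrm{MF}}\big|\leq\varepsilon_2\left[\frac{\bar L_R}{1-\gamma}\sU+\bar S_R\,\Gamma(\bar S_P)\Big(\sX+K\bar L_P\sU\Big)\right]
\end{equation}
with $\varepsilon_2\triangleq\sum_{k\in[K]}1/\sqrt{N_k}$.
\end{theorem}

The proof is in Appendix \ref{appB}. Theorem 2 of \citet{mondal2022a} is obtained by enlarging the numerator $\bar L_R$ to $\bar M_R+\bar L_R$, and the last factor to $(2+K\bar L_P)(\sX+\sU)$.

\section{Improved Result when Agents Interact through Aggregate Distributions}
\label{sec_agg}

Finally, suppose that the agents see only the marginals $\bmu[\X]\triangleq\sum_k\bmu(\cdot,k)$ and $\bnu[\U]\triangleq\sum_k\bnu(\cdot,k)$. The following is Assumption 5 of \citet{mondal2022a}.

\begin{assumption}
\label{ass4}
The rewards, transition laws and decision rules are functions of the marginals. Assumptions \ref{ass1} and \ref{ass2} hold when $\|\bmu-\bmu'\|$ and $\|\bnu-\bnu'\|$ are replaced by $|\bmu[\X]-\bmu'[\X]|_1$ and $|\bnu[\U]-\bnu'[\U]|_1$.
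\end{assumption}

\begin{theorem}
\label{thm3}
Let Assumption \ref{ass4} hold, and let $\gamma S_P<1$. Then, for all initial states, (\ref{eq_main}) holds with $\varepsilon=\varepsilon_3\triangleq1/\sqrt{\Np}$.
\end{theorem}

The proof is in Appendix \ref{appC}. In our notation, Theorem 3 of \citet{mondal2022a} gives the bound
\[
\frac{C_R\sU}{1-\gamma}\,\varepsilon_3
+C_P\Big(\sX+\sU\Big)\left[\frac{\gamma}{1-\gamma}\big(S_R'\varepsilon_1+S_R''\varepsilon_3\big)
+\gamma S_R\,\Gamma(S_P)\big(S_P'\varepsilon_1+S_P''\varepsilon_3\big)\right],
\]
where $S_R'=M_R+L_R$, $S_R''=S_R-S_R'$, $S_P'=1+L_P$ and $S_P''=S_P-S_P'$. We have $\varepsilon_1\geq\varepsilon_3$, and (\ref{eq_Gamma}) gives $\frac{\gamma}{1-\gamma}+\gamma S_P\Gamma(S_P)=\Gamma(S_P)$. So the square bracket is at least $S_R\Gamma(S_P)\varepsilon_3$. Their bound is thus at least (\ref{eq_old}) with $\varepsilon_3$ in place of $\varepsilon_1$, and it follows from Theorem \ref{thm3}.

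For classes of equal size, Theorem \ref{thm3} gains a factor of order $\sqrt{K}$. Its bound tends to zero even when every agent forms its own class, in which case $\varepsilon_1=1$. That mean-field approximations can tolerate fully heterogeneous individuals is known in other models \citep{barbour2015,allmeier2022}.

\section{Conclusions}

One coupling and one variance bound give all three approximation theorems of \citet{mondal2022a}, with smaller constants. The policy gradient guarantees of that paper use these theorems only through their statements, and we have not revisited that part of the work. Our proof depends on the mean field being deterministic. With a shared random state, the twins would be independent only conditionally, and it would be useful to have an equally short argument for that setting.

\appendix

\section{Proof of Theorem \ref{thm1}}
\label{appA}

\subsection{Helper Lemma}

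The second half of the proof below is the usual variance computation, which also underlies the concentration inequality of \citet{mondal2022a}.

\begin{lemma}
\label{lem}
Let $y_i,\hat y_i$, $i\in[n]$, be random elements of a finite set $\Y$. If $\hat y_1,\dots,\hat y_n$ are independent and $2\,\Prob(y_i\neq\hat y_i)\leq d$ for every $i$, then
\[
\E\,\Big|\sum_{i\in[n]}\big(\delta_{y_i}-\E\,\delta_{\hat y_i}\big)\Big|_1\leq nd+\sqrt{n|\Y|}.
\]
\end{lemma}

\begin{proof}
Replacing each $y_i$ by $\hat y_i$ changes the left side by at most $\sum_i2\,\Prob(y_i\neq\hat y_i)\leq nd$. After the replacement, coordinate $z$ of the sum has mean zero and, by independence, variance at most $m_z\triangleq\sum_i\Prob(\hat y_i=z)$. Its expected absolute value is therefore at most $\sqrt{m_z}$. Since $\sum_zm_z=n$, the Cauchy--Schwarz inequality gives $\sum_z\sqrt{m_z}\leq\sqrt{n|\Y|}$.
\end{proof}

\subsection{The Twins}

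Any two distributions $p,q$ on a finite set have a \emph{maximal coupling}: a random pair $(y,\hat y)$ with $y\sim p$, $\hat y\sim q$ and $2\,\Prob(y\neq\hat y)=|p-q|_1$. To obtain one, put mass $\min\{p(z),q(z)\}$ on each $(z,z)$, and spread the remaining mass $|p-q|_1/2$ over the pairs $(z,z')$ in proportion to $(p-q)^+(z)\,(q-p)^+(z')$.

The twin of agent $i\in I_k$ starts at $\hat x_i^0=x_i^0$ and follows
\begin{equation}
\label{eq_twins}
\hat u_i^t\sim\pi_k^t(\hat x_i^t,\bmu_t),\qquad
\hat x_i^{t+1}\sim P_k(\hat x_i^t,\hat u_i^t,\bmu_t,\bnu_t).
\end{equation}
We run the agents and the twins together. Given the past of both, draw the pairs $(u_i^t,\hat u_i^t)$, independently over $i$, from the maximal coupling of their laws in (\ref{eq_agents}) and (\ref{eq_twins}). Then draw the pairs $(x_i^{t+1},\hat x_i^{t+1})$ in the same way.

The agents still evolve as in Section \ref{sec_value}. The twins are independent of one another: in every round, the conditional law of their draws is a product whose $i$-th factor depends only on the past of twin $i$. Moreover,
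\begin{equation}
\label{eq_law}
\frac{1}{\Np}\sum_{i\in I_k}\Prob(\hat x_i^t=x)=\bmu_t(x,k),\qquad
\frac{1}{\Np}\sum_{i\in I_k}\Prob(\hat x_i^t=x,\,\hat u_i^t=u)=\lambda_t(x,u,k).
\end{equation}
Indeed, the first identity holds at $t=0$. Multiplying it by $\pi_k^t(x,\bmu_t)(u)$ gives the second. Multiplying the second by $P_k(x,u,\bmu_t,\bnu_t)$ and summing over $x,u$ gives the first at time $t+1$.

\subsection{Proof of the Theorem}

We track two distances and two disagreement probabilities:
\begin{align*}
a_t&\triangleq\E\|\bmu_t^{\bN}-\bmu_t\|, &
d_t&\triangleq2\max_i\Prob\big(x_i^t\neq\hat x_i^t\big),\\
b_t&\triangleq\E\|\bnu_t^{\bN}-\bnu_t\|, &
d_t'&\triangleq2\max_i\Prob\big((x_i^t,u_i^t)\neq(\hat x_i^t,\hat u_i^t)\big).
\end{align*}
By (\ref{eq_law}), $(\bmu_t^{\bN}-\bmu_t)(\cdot,k)=\Np^{-1}\sum_{i\in I_k}(\delta_{x_i^t}-\E\,\delta_{\hat x_i^t})$, and likewise for the actions. Apply Lemma \ref{lem} to each class, divide by $\Np$ and sum over $k$. This gives
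\begin{equation}
\label{eq_A}
a_t\leq d_t+\varepsilon\sX,\qquad b_t\leq d_t'+\varepsilon\sU .
\end{equation}

If an agent and its twin are in the same state, their action laws are within $L_Q\|\bmu_t^{\bN}-\bmu_t\|$ in $L_1$, by Assumption \ref{ass2}. The conditional probability that their actions differ is at most half of this. If they agree in both state and action, Assumption \ref{ass1}(c) bounds the probability of different next states in the same way. Taking expectations,
\begin{equation}
\label{eq_B}
d_t'\leq d_t+L_Qa_t,\qquad d_{t+1}\leq d_t'+L_P(a_t+b_t).
\end{equation}

By (\ref{eq_law}), $v^{\mathrm{MF}}$ equals (\ref{eq_vN}) with each reward replaced by the twin's reward $r_k(\hat x_i^t,\hat u_i^t,\bmu_t,\bnu_t)$. The two rewards always differ by at most $2M_R$, and Assumption \ref{ass1}(b) applies when agent and twin agree in state and action. Hence
\begin{equation}
\label{eq_C}
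\big|v^{\bN}-v^{\mathrm{MF}}\big|\leq\sum_{t=0}^{\infty}\gamma^t\big[M_Rd_t'+L_R(a_t+b_t)\big].
\end{equation}

Let $h_t\triangleq\max\{a_t,d_t\}$, so that $h_0=0$. By (\ref{eq_B}) and then (\ref{eq_A}),
\[
d_t'\leq(1+L_Q)h_t,\qquad a_t+b_t\leq(2+L_Q)h_t+\varepsilon\sU .
\]
So the bracket in (\ref{eq_C}) is at most $S_Rh_t+L_R\varepsilon\sU$, and
\[
h_{t+1}\leq d_{t+1}+\varepsilon\sX\leq S_Ph_t+\varepsilon\Big(\sX+L_P\sU\Big).
\]
It follows that $h_t\leq\varepsilon\big(\sX+L_P\sU\big)(S_P^t-1)/(S_P-1)$. Summing (\ref{eq_C}) with the help of (\ref{eq_Gamma}) gives (\ref{eq_main}). \qed

\section{Proof of Theorem \ref{thm2}}
\label{appB}

Appendix \ref{appA} uses the definition (\ref{eq_norm}) of $\|\cdot\|$ and the value of $\varepsilon$ only to obtain (\ref{eq_A}). Take instead
\[
\|\xi\|\triangleq\frac{1}{K}\sum_{k\in[K]}\theta_k^{-1}|\xi(\cdot,k)|_1 .
\]
Applying Lemma \ref{lem} to each class, dividing by $KN_k$ and summing over $k$ gives (\ref{eq_A}) with $\varepsilon=\varepsilon_2/K$. Since $|\bar{\bmu}-\bar{\bmu}'|_1=K\|\bmu-\bmu'\|$, and likewise for the actions, Assumptions \ref{ass1} and \ref{ass2} hold in this norm with
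\[
(M_R,L_R,L_P,L_Q)=(\bar M_R,K\bar L_R,K\bar L_P,K\bar L_Q).
\]
For these constants, $S_P=\bar S_P$ and $S_R\leq K\bar S_R$. Thus (\ref{eq_main}) gives (\ref{eq_class}). \qed

\section{Proof of Theorem \ref{thm3}}
\label{appC}

Take the seminorm $\|\xi\|\triangleq|\sum_k\xi(\cdot,k)|_1$. Assumptions \ref{ass1} and \ref{ass2} hold for it by hypothesis. Applying Lemma \ref{lem} to the whole population and dividing by $\Np$ gives (\ref{eq_A}) with $\varepsilon=1/\sqrt{\Np}$. The rest of Appendix \ref{appA} is unchanged. \qed

\end{document}
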